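# AuditRank: Safe Online Learning to Re-Rank with Optimal Gap-Dependent Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

In safe online learning to re-rank, an agent improves a list of $K$ items from clicks and must never display a list that is much worse than the initial one. The known regret bound for this problem, that of BubbleRank, is $O(K(K+|\mathcal V_0|)\,\rho\,\Delta^{-1}\log n)$. Here $|\mathcal V_0|$ counts the incorrectly-ordered item pairs in the initial list, $\rho$ is the ratio of the maximum and minimum examination probabilities, and $\Delta$ is the minimum gap. We show that the whole factor $K(K+|\mathcal V_0|)$ can be removed from the leading term, and that the rest is necessary. Our algorithm, AuditRank, guesses a large improvement of its list at low confidence and certifies it by polling a random sample of the pairs that it would reverse. It satisfies the same safety constraint as BubbleRank and has regret $O(\rho\,\Delta^{-1}(\log n+\log^9K))$. We also prove an $\Omega(\rho\,\Delta^{-1}\log n)$ lower bound for all safe algorithms. For long horizons, the two bounds determine the worst-case gap-dependent regret up to an absolute constant.

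## 1 INTRODUCTION

A ranker that was trained offline can often be improved by experimenting with its lists and observing clicks. The experiments are shown to real users, so they should never be much worse than the list that they replace.

Li et al. [8] turned this requirement into a constraint. If the initial list of $K$ items has $|\mathcal V_0|$ incorrectly-ordered item pairs, then with probability at least $1-\delta$ no displayed list may have more than $|\mathcal V_0|+K/2$ of them. Their algorithm, BubbleRank, meets the constraint by exchanging neighboring items. Written in terms of the failure probability $\delta$, their main theorem bounds its $n$-step regret by

$$360\,K\,(K-1+2|\mathcal V_0|)\,\frac{\rho}{\Delta}\,\log\frac{K^2n}{\delta}+\delta Kn, \tag{1}$$

where $\rho=\chi_{\max}/\chi_{\min}$ is the ratio of the extreme examination probabilities and $\Delta$ is the minimum gap between attraction probabilities.

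To our knowledge, (1) is still the best published gap-dependent bound under this constraint. It leaves two questions open. Its leading factor lies between $K^2$ and $K^3$ in order, while unsafe algorithms need at most $K\log K$ [3, 6], and it is unclear how much of this difference is due to safety. Moreover, the factor $\rho$ was observed in experiments with BubbleRank, but was not proved to be necessary.

This paper has three contributions. First, we design AuditRank, which satisfies the same safety constraint and knows neither the click model nor its parameters. Second, we bound its regret by

$$C\,\frac{\rho-1}{\Delta}\left(\log\frac n\delta+\log^9K\right)+\delta Kn$$

for an absolute constant $C$. The coefficient of $\log(n/\delta)$ depends on neither the length nor the quality of the initial list. Third, we prove a matching lower bound. We also prove that algorithms which explore only by exchanging neighbors are worse by a factor of at least order $K$.

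## 2 BACKGROUND

This section recalls the setting of [8]. We write $[n]=\{1,\dots,n\}$ and $z_+=\max\{z,0\}$. The notation $u\lesssim v$ means that $u\le Cv$ for an absolute constant $C$.

### 2.1 CLICK MODELS

A *list* $\mathcal R$ is an ordering of $K\ge2$ items. Its item at position $k$ is $\mathcal R(k)$, the position of item $i$ is $\mathcal R^{-1}(i)$, and the set of its top $m$ items is $\mathcal R[m]$. We call the boundary between positions $m$ and $m+1$ *cut* $m$.

Item $i$ has an *attraction probability* $\alpha(i)$, and position $k$ in list $\mathcal R$ has an *examination probability* $\chi(\mathcal R,k)$. In the *cascade model* (CM) [2], $\chi(\mathcal R,k)=\prod_{i<k}(1-\alpha(\mathcal R(i)))$. In the *position-based model* (PBM) [11], $\chi(\mathcal R,k)=\chi(k)$ does not depend on the list.

### 2.2 STOCHASTIC CLICK BANDIT

In a *stochastic click bandit* [14], the agent displays a list $\mathcal R_t$ at time $t$ and sees which positions are clicked. Given the past and $\mathcal R_t$, position $k$ is clicked with probability $\chi(\mathcal R_t,k)\alpha(\mathcal R_t(k))$. Clicks at different positions may be correlated. The expected reward and the $n$-step regret are

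$$r(\mathcal R)=\sum_{k=1}^K\chi(\mathcal R,k)\alpha(\mathcal R(k)),\qquad R(n)=\sum_{t=1}^n\mathbb E\Big[\max_{\mathcal R}r(\mathcal R)-r(\mathcal R_t)\Big].$$

As in [8], we number the items so that $\alpha(1)>\dots>\alpha(K)>0$, and let $\mathcal R^*=(1,\dots,K)$. The agent does not know this numbering.

## 3 ONLINE LEARNING TO RE-RANK

The agent receives an initial list $\mathcal R_0$. Let

$$\mathcal V(\mathcal R)=\{(i,j):i<j,\ \mathcal R^{-1}(i)>\mathcal R^{-1}(j)\}$$

be the incorrectly-ordered pairs of $\mathcal R$, and let $\mathcal V_0=\mathcal V(\mathcal R_0)$. An algorithm is *$\delta$-safe* if, in every instance that satisfies Assumption 1 below and for every $\mathcal R_0$,

$$\mathbb P\big(|\mathcal V(\mathcal R_t)|\le|\mathcal V_0|+K/2\ \text{ for all }t\in[n]\big)\ge1-\delta. \tag{2}$$

Our algorithm rests on two observations about (2). The first is that a change of the list is safe as soon as most of the pairs that it reverses are corrected. This can be verified with $O(\log(n/\delta))$ constant-confidence comparisons of random pairs, however large the change is. The second is that a verified change creates slack in (2), which can pay for later changes that are not verified.

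### 3.1 ALGORITHM

AuditRank is shown in Algorithm 1. It maintains a *base list* $\mathcal R$ and a *credit* $B(m)$ for each cut $m\in[K-1]$. Its parameters are

$$\kappa=\lceil\log_2K\rceil,\quad \zeta=10^{-8}\kappa^{-3/2},\quad \Lambda_0=\log\frac{400Kn^2}{\delta},\quad \lambda=16\log(K\Lambda_0),\quad \Lambda=\Big\lceil\Lambda_0+\frac{\kappa^5\lambda}{\zeta^2}\Big\rceil.$$

Guesses are made at confidence level $e^{-\lambda}$ and certificates at level $e^{-\Lambda}$.

> **Algorithm 1: AuditRank**
>
> 1. **Input:** initial list $\mathcal R_0$, horizon $n$, failure probability $\delta$
> 2. $\mathcal R\leftarrow\mathcal R_0$, and $B(m)\leftarrow0$ for all $m$
> 3. **for** phase $p=1,2,\dots$, with $\theta=2^{-p}$ **do**
> 4. &emsp;**for** each window in the schedule **do** (one *round*)
> 5. &emsp;&emsp;*Survey* the window to get a guess $\mathcal G$ and a set of clear pairs
> 6. &emsp;&emsp;*Propose* a list $\mathcal R'$
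> 7. &emsp;&emsp;*Audit* $\mathcal R'$; if it is accepted, set $\mathcal R\leftarrow\mathcal R'$ and raise the credits
> 8. &emsp;&emsp;*Spend*: make $\mathcal R$ agree with $\mathcal G$ at all funded cuts
> 9. &emsp;&emsp;*Repair* the window and raise the credits
> 10. &emsp;*Check* $\mathcal R$; if it passes, display it in all remaining steps
> 11. &emsp;$B\leftarrow\frac34B$

**Windows.** Divide the positions into $q$ consecutive blocks of size $b=\max\{1,\lfloor K/4\rfloor\}$, where the last block may be smaller. Then $2\le q\le7$ and $2b-1\le K/2$. A *window* is a union of two adjacent blocks. A sweep visits the windows from the bottom to the top. The schedule consists of $q-1$ sweeps, so a phase has at most 36 rounds.

**Duels.** A *duel* between positions $k<\ell$ with cap $S$ consists of at most $S$ *trials*. A trial displays $\mathcal R$, then displays $\mathcal R$ with item $\mathcal R(\ell)$ moved up to position $k$. It records the click at position $k$ both times. Let $\hat y_k$ and $\hat y_\ell$ be the square roots of the two click frequencies after $s$ trials.

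The *checkpoints* are the powers of two below $S$, and $S$ itself. At the first checkpoint $s$ with $|\hat y_k-\hat y_\ell|>4\sqrt{\Lambda/s}$, the duel ends and is called *decisive*. If there is no such checkpoint, it ends at the cap. The position with the larger estimate *wins*, with ties going to $k$.

Duels with disjoint intervals $[k,\ell]$ can be run simultaneously in a *batch*. A batch lasts $2S$ steps, and duels that have ended move no items.

**Survey.** Let $S=\lceil\Lambda/(\kappa^4\theta^2)\rceil$, $w_0=\sqrt{\lambda/S}$ and $\tau=\theta/\sqrt\kappa$. Display $\mathcal R$ for $S$ steps and let $\hat z_k$ be the square root of the click frequency at position $k$. A position of the window is *active* if $\hat z_k\ge\tau$.

Build a binary tree of height at most $\kappa$ whose leaves are the active positions in order. An internal node $N$ has an upper child $N^-$ and a lower child $N^+$. Each node gets a *champion* $\mathrm{ch}(N)$, and a leaf is its own champion. In order of increasing height, each internal node $N$ runs the following duels with cap $S$.

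1. The champions of $N^-$ and $N^+$ duel. The winner is $\mathrm{ch}(N)$.
2. The *challenger* $\mathrm{ch}(N^+)$ searches $N^-$. Start with $J=N^-$. While $J$ is internal, the challenger duels $\mathrm{ch}(J^+)$, and $J$ becomes $J^-$ if the challenger wins and $J^+$ otherwise. At the end, the challenger duels the leaf $J$.

Nodes of equal height span disjoint intervals, so at most $2\kappa^2$ batches are needed.

For a duel between $u$ and $v$, in either order, that ended after $s$ trials, let $w=\sqrt{\lambda/s}$ and $\phi(u,v)=(\hat y_v-w)_+/(\hat y_u+w)$. Let $\Phi(k,\ell)$ be the largest product of $\phi$ along a walk of at most $2\kappa$ duels from $k$ to $\ell$. For positions $k<\ell$ in the window, define the *score*

$$\psi(k,\ell)=\begin{cases}(\hat z_k-w_0)(\Phi(k,\ell)-1)&\text{if }k\text{ and }\ell\text{ are active},\\ \hat z_\ell-\hat z_k-2w_0&\text{otherwise.}\end{cases}$$

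The pair of items at $k$ and $\ell$ is *clear* if $\psi(k,\ell)\ge\theta$. We say that $\ell$ *outranks* $k$ if $\psi(k,\ell)>0$, and that $k$ outranks $\ell$ otherwise. The *guess* $\mathcal G$ is $\mathcal R$ with the window sorted by decreasing number of outranked positions.

**Proposal.** A *split* takes an interval of positions and a set $\mathcal G[m]$. Within the interval, it moves the items of $\mathcal G[m]$ above the others and keeps the order inside both groups. A split inside the window is *admissible* if it reverses at least one pair and at least $9/10$ of the reversed pairs are clear. Starting from $\mathcal R$, apply admissible splits until none is left. The result is $\mathcal R'$.

A split only reverses pairs into their order in $\mathcal G$. Hence no pair is reversed twice, and at least $9/10$ of the pairs on which $\mathcal R$ and $\mathcal R'$ differ are clear.

**Audit.** If $\mathcal R'=\mathcal R$, accept. Otherwise draw $100\Lambda$ pairs independently and uniformly from those on which the two lists differ. For each of them, with positions $k<\ell$ in $\mathcal R$, run a duel with cap $100/\theta^2$ in its own batch. The duel *votes yes* if it ends with $\hat y_\ell-\hat y_k\ge\theta/2$. Accept if at least $4/5$ of the votes are yes.

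**Credits and spending.** Let $j_m(\mathcal R,\mathcal R')=|\mathcal R[m]\setminus\mathcal R'[m]|$. When an audit or a repair changes the base list from $\mathcal R$ to $\mathcal R'$, the credits are raised by

$$B(m)\leftarrow\max\{B(m),\,j_m(\mathcal R,\mathcal R')\}\quad\text{for all }m.$$

In line 8, let $d=\max_i|\mathcal R^{-1}(i)-\mathcal G^{-1}(i)|$. Cut $m$ is *funded* if $B(m)\ge1000d$. For every funded cut $m$, split the whole base list by $\mathcal G[m]$. This changes only the window and leaves the credits as they are.

**Repair.** Let $S'=\lfloor\Lambda/(K^{10}\theta^2)\rfloor$, and skip this step if $S'=0$. In a *pass*, all adjacent pairs of the window start new duels with cap $S'$ and take turns, one trial at a time. As soon as a lower item wins decisively, exchange it with its opponent and start a new pass. The repair ends when all duels of a pass end without an exchange. Its purpose is to limit the damage of a wrong guess.

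**Check.** All adjacent pairs of $\mathcal R$ duel with cap $\Lambda/\theta^2$, in two batches. The list passes if every duel is won decisively by the upper item.

## 4 THEORETICAL ANALYSIS

Section 4.1 states our upper and lower bounds, Section 4.2 shows that AuditRank is safe, and Section 4.3 interprets the results. The two bounds are proved in Sections 4.4 and 4.5. The supporting lemmas are in Appendix A.

### 4.1 REGRET BOUND

We use four of the five assumptions of [8] and keep their labels. Their Assumption A4 is not needed.

**Assumption 1.** For all lists $\mathcal R$ and positions $k$:

- **A1.** $r(\mathcal R)\le r(\mathcal R^*)$.
- **A2.** $\chi(\mathcal R,k)$ depends only on the set $\mathcal R[k-1]$.
- **A3.** $\chi(\mathcal R,k)$ is nonincreasing in $k$.
- **A5.** $\chi(\mathcal R,k)\ge\chi(\mathcal R^*,k)$.

These hold in the CM, and in the PBM with nonincreasing $\chi$. Let $\chi_{\max}=\chi(\mathcal R^*,1)$, $\chi_{\min}=\chi(\mathcal R^*,K)>0$, $\rho=\chi_{\max}/\chi_{\min}$ and $\Delta=\min_{k<K}(\alpha(k)-\alpha(k+1))$.

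**Theorem 1.** There is an absolute constant $C$ such that, under Assumption 1 and for all $\mathcal R_0$, $n$ and $\delta\in(0,1)$, the regret of AuditRank satisfies

$$R(n)\le C\,\frac{\rho-1}{\Delta}\left(\log\frac n\delta+\log^9K\right)+\delta Kn.$$

Call a $\delta$-safe algorithm *local* if, with probability at least $1-\delta$, every displayed list is obtained from a list with at most $|\mathcal V_0|$ incorrectly-ordered pairs by moving each item at most one position. BubbleRank is of this kind.

**Theorem 2.** There is an absolute constant $c>0$ with the following property. Let $K\ge3$, $\rho\ge4$, $0<\Delta\le1/(100K)$ and $0<\delta<1/4$. Then there are a PBM with ratio $\rho$ and minimum gap at least $\Delta$, and an initial list, on which every $\delta$-safe algorithm has

$$R(n)\ge c\,\min\Big\{nK^2\Delta,\ \frac\rho\Delta\log\frac1{4\delta}\Big\}.$$

For local algorithms, the second term of the minimum can be multiplied by $K$.

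### 4.2 SAFETY

The moves in a batch do not change the set of items above the upper position of any duel. By A2, the estimates $\hat y_k$ and $\hat y_\ell$ of a duel therefore have the *targets* $\sqrt{\chi(\mathcal R,k)\alpha(\mathcal R(k))}$ and $\sqrt{\chi(\mathcal R,k)\alpha(\mathcal R(\ell))}$. The target of $\hat z_k$ is the first of these. We use two events, which concern only the first $n$ steps.

- On $\mathcal E$, every duel estimate at a checkpoint $s$ is within $\sqrt{\Lambda/s}$ of its target. In addition, the fraction of yes votes in every completed audit is within $0.08$ of its mean given the history before that audit.
- On $\mathcal E'$, every estimate that a survey computes from $s$ samples is within $\sqrt{\lambda/s}$ of its target.

By Lemma 13, $\mathbb P(\overline{\mathcal E})\le\delta$ and $\mathbb P(\overline{\mathcal E'})\lesssim(K\Lambda_0)^{-14}$. Safety needs only $\mathcal E$, so it does not depend on the guesses being right.

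**Lemma 3.** AuditRank is $\delta$-safe.

*Proof.* Work on $\mathcal E$ and fix a time. Let $P_1,P_2,\dots$ be the numbers of pairs reversed by the accepted proposals and completed repairs up to this time. By Lemma 9, the $i$-th of these changes lowers $|\mathcal V(\mathcal R)|$ by at least $P_i/3$, and a repair in progress does not raise it.

The $i$-th change is a product of $P_i$ adjacent exchanges, each of which replaces one item in one set $\mathcal R[m]$. So it raises $\sum_mB(m)$ by at most $P_i$, and this contribution shrinks by the factor $3/4$ after each phase. By Lemma 8, a spending step reverses at most $\sum_mB(m)/499$ pairs. A phase has at most 36 such steps. All spending steps so far have therefore reversed at most

$$\frac{36}{499}\sum_{s\ge0}\Big(\frac34\Big)^s\sum_iP_i=\frac{144}{499}\sum_iP_i\le\frac13\sum_iP_i$$

pairs. Hence the base list satisfies $|\mathcal V(\mathcal R)|\le|\mathcal V_0|$.

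In a round, simultaneous duels use disjoint intervals of one window and reverse at most $2b-1\le K/2$ pairs of the base list. In a check, they reverse at most $K/2$ adjacent pairs. ∎

### 4.3 DISCUSSION

Since $\log^9K\lesssim K^2$, the bound in Theorem 1 never exceeds (1) by more than an absolute constant factor. When $\log(n/\delta)\ge\log^9K$, its first term is smaller by a factor of order $K(K+|\mathcal V_0|)$.

Take $\delta=n^{-2}$ and any $K$, $\rho$ and $\Delta$ as in Theorem 2. For all large enough $n$, the best worst-case regret of a $\delta$-safe algorithm is then

$$\Theta\Big(\frac\rho\Delta\log n\Big),$$

with absolute constants on both sides. The worst case is over click models and initial lists. A particular initial list may allow less.

The linear dependence on $\rho$ is caused by safety. In a PBM with attraction probabilities at most $1/2$, such as the one in Theorem 2, the leading term in the bound for the unsafe algorithm UniRank [3] evaluates to

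$$O\Big(\sum_k\frac{\chi(k)-\chi(k+1)}{\chi(k)}\cdot\frac{\log n}\Delta\Big)=O\Big(\frac{\log\rho}\Delta\log n\Big).$$

AuditRank satisfies (2) but, unlike BubbleRank, may move an item by many positions. The last claim of Theorem 2 shows that this cannot be avoided. Its computation per step is polynomial in $K$. We have not optimized the constant $C$, which is very large, and we make no claim about empirical performance.

### 4.4 PROOF OF THEOREM 1

Define the *deficit* of a list at cut $m$ as

$$D_m(\mathcal R)=\sum_{k\le m}\big(\alpha(k)-\alpha(\mathcal R(k))\big)\ge0,$$

and let $Z_m=\sum_{t\le n}D_m(\mathcal R_t)$. By Lemma 4, the regret of a list is at most a combination of its deficits with fixed nonnegative weights that sum to $\chi_{\max}-\chi_{\min}$. The regret is at most $Kn$ on $\overline{\mathcal E}$, so

$$R(n)\le(\chi_{\max}-\chi_{\min})\max_m\mathbb E\big[Z_m\mathbb 1\{\mathcal E\}\big]+\delta Kn. \tag{3}$$

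Fix $m$ and let $\epsilon_p=2^{-p}/\sqrt{\chi_{\min}}$. Let $\bar D_p$ be the largest value of $D_m$ for the base list at the start or end of a round of phase $p$. All sums over $p$ run over the phases that begin in the first $n$ steps.

On $\mathcal E\cap\mathcal E'$, Lemmas 10 and 11 give

$$Z_m\lesssim\frac\Lambda{\chi_{\min}}\sum_p\frac{\bar D_p+\epsilon_p}{\epsilon_p^2}.$$

Every phase has $\epsilon_p\gtrsim\Delta$ by Lemma 10, so $\sum_p1/\epsilon_p\lesssim1/\Delta$. Lemma 12, which is where the credits are needed, gives $\sum_p\bar D_p/\epsilon_p^2\lesssim1/\Delta$. Thus $Z_m\lesssim\Lambda/(\chi_{\min}\Delta)$.

On $\mathcal E$ alone, Lemmas 4 and 10 give $\bar D_p\lesssim K^7\epsilon_p$ and $\epsilon_p\gtrsim\Delta/K^6$. Lemma 11 then yields

$$Z_m\lesssim\frac\Lambda{\chi_{\min}}\sum_p\frac{K^7+\sqrt\Lambda}{\epsilon_p}\lesssim K^{13}\sqrt\Lambda\cdot\frac\Lambda{\chi_{\min}\Delta}.$$

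Since $\kappa^8\log\Lambda_0\le\kappa^9+\log^9\Lambda_0\lesssim\kappa^9+\Lambda_0$, we have

$$\Lambda\lesssim\Lambda_0+\kappa^9\lesssim\log(n/\delta)+\log^9K. \tag{4}$$

In particular $\sqrt\Lambda\lesssim K\Lambda_0$, and so $K^{13}\sqrt\Lambda\;\mathbb P(\overline{\mathcal E'})\lesssim1$. The two cases together give $\mathbb E[Z_m\mathbb 1\{\mathcal E\}]\lesssim\Lambda/(\chi_{\min}\Delta)$. Substituting this and (4) into (3) proves the theorem. ∎

### 4.5 PROOF OF THEOREM 2

In this proof only, items are named by their positions in $\mathcal R_0$. Let $m=\lfloor(K+1)/4\rfloor$ and $k_0=K-m$. Then $K/6\le m\le K/3$ and $m+\lfloor K/2\rfloor\le k_0$.

We construct two PBMs $\nu=(\alpha,\chi)$ and $\nu'=(\alpha',\chi')$ with independent clicks. Let

$$\alpha'(i)=\tfrac14+2\Delta(k_0-i),\qquad \alpha(i)=\begin{cases}\alpha'(i)&i\le k_0,\\ \tfrac14+(24(i-k_0)-1)\Delta&i>k_0.\end{cases}$$

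Both have minimum gap at least $\Delta$, and $\mathcal R_0$ is the sorted list in $\nu'$. We have $\alpha'(i)\in[0.23,0.27]$ and $\alpha(i)\le0.33$. The ratio $f(i)=\alpha(i)/\alpha'(i)$ is nondecreasing, lies in $[1,2]$, and satisfies

$$f(i+1)-f(i)\le\frac{24\Delta}{0.23}+\frac{0.33\cdot2\Delta}{0.23^2}\le120\Delta.$$

For $k\le m$, let $\chi(k)=\chi'(k)=1$. For $k>m$, let $\chi'(k)=f(K)/\rho$ and $\chi(k)=\chi'(k)/f(k)$. Both sequences are nonincreasing, $\chi(m+1)\le1/2$, and $\chi(K)=1/\rho$.

Call a list *near* if it differs from $\mathcal R_0$ on at most $K/2$ pairs. In a near list, each item moves by at most $K/2$ positions, and the displacements sum to at most $K$. So the top $m$ positions hold items of $[k_0]$, and $\sum_k(\mathcal R(k)-k)^2\le M$ for $M=K^2/2$. For a local algorithm, we call a list near only if each item moves by at most one position, and take $M=K$. In both cases, all displayed lists are near with probability at least $1-\delta$ under $\nu'$.

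*Near lists are costly under $\nu$.* Their deficit at cut $m$ is at least

$$\sum_{s=1}^m\alpha(k_0+s)-m\alpha(1)=\Delta\big(12m^2+11m-2m(k_0-1)\big)\ge2m^2\Delta,$$

because $k_0\le5m$. Since $\chi(m)-\chi(m+1)\ge1/2$, Lemma 4 shows that their regret is at least $m^2\Delta\ge K^2\Delta/36$.

*Near lists reveal little.* The click probabilities at the top $m$ positions agree in $\nu$ and $\nu'$. For item $i$ at position $k>m$, they are $\mu'=\chi'(k)\alpha'(i)\le1/\rho$ and $\mu=\mu'f(i)/f(k)$. Their Bernoulli Kullback–Leibler divergence satisfies

$$\mathrm{kl}(\mu,\mu')\le\frac{(\mu-\mu')^2}{\mu'(1-\mu')}\le\frac{2(120\Delta)^2(i-k)^2}\rho.$$

So one near list contributes divergence at most $I=28800M\Delta^2/\rho$.

Let $T=\min\{n,\lceil\log(1/(4\delta))/(2I)\rceil\}$, and let $F$ be the event that one of the first $T$ lists is not near. Stop the interaction when the algorithm chooses such a list or its $T$-th list, before the clicks on that list are seen. The chain rule and the data-processing inequality give

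$$\mathrm{kl}\big(\mathbb P_\nu(F),\mathbb P_{\nu'}(F)\big)\le(T-1)I<\tfrac12\log\tfrac1{4\delta}.$$

We know that $\mathbb P_{\nu'}(F)\le\delta$. If $\mathbb P_\nu(F)\ge1/2$, the left side would be at least $\frac12\log\frac1\delta-\log2=\frac12\log\frac1{4\delta}$. Hence $\mathbb P_\nu(F)<1/2$, and under $\nu$,

$$R(n)\ge\frac{TK^2\Delta}{72}\gtrsim\min\Big\{nK^2\Delta,\ \frac{K^2}M\cdot\frac\rho\Delta\log\frac1{4\delta}\Big\}.$$

The two values of $M$ give the two claims. ∎

## 5 RELATED WORK

The closest work is that of Li et al. [8], from which we take the problem, the assumptions and the safety constraint. Our repair step is a sequential version of their algorithm. Shiino et al. [12] extend BubbleRank to items outside the displayed list and evaluate the regret of their method experimentally.

Without safety, general click models are handled by BatchRank [14], TopRank [6] and UniRank [3]. For equally spaced attraction probabilities of constant order, the bound of TopRank in our setting is of order $K\log K\cdot\Delta^{-1}\log n$. The bound of UniRank is asymptotic. As noted in Section 4.3, its leading term in the PBM can already be free of $K$. None of these algorithms guarantees (2).

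Several of our tools have precedents. Karnin [5] identifies a best arm by finding a candidate at low confidence and verifying it at high confidence. Confirming a majority from a random sample is the idea of ballot-polling election audits [9]. Sorting by the number of wins in imprecise comparisons is analyzed by Ajtai et al. [1], whose argument we repeat in Lemma 6. Ratios of click rates under swaps are used to estimate position bias by Joachims et al. [4]. The search in our survey resembles a folklore technique for suffix maxima in segment trees. Theorem 2 uses the standard change-of-measure method [7].

Wang et al. [13] also certify a proposed list against an incumbent. They bound its NDCG loss from pairwise judgments, and do not consider clicks or regret.

## 6 CONCLUSIONS

For long horizons, the worst-case gap-dependent regret of safe re-ranking is $\Theta(\rho\,\Delta^{-1}\log n)$. The polynomial dependence on the length of the list in the bound of BubbleRank is avoidable, while the dependence on the examination probabilities is not.

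Some questions remain. We do not know whether the additive term $\log^9K$ can be removed, or how the optimal regret depends on a given initial list. It would also be useful to find a variant of AuditRank with practical constants.

## A LEMMAS

The *value* of item $i$ is $a(i)=\sqrt{\alpha(i)}$, and the *separation* of two items is the absolute difference of their values. We have

$$\Delta|i-j|\le|\alpha(i)-\alpha(j)|\le2|a(i)-a(j)|. \tag{5}$$

A list or a window is *$\sigma$-sorted* if all its incorrectly-ordered pairs have separation at most $\sigma$. An item is *misplaced at cut $m$* if it lies in exactly one of $\mathcal R[m]$ and $[m]$.

For the current base list, we write $a_k=a(\mathcal R(k))$ and $x_k=\sqrt{\chi(\mathcal R,k)}$. By A3 and A5, $x_1\ge\dots\ge x_K\ge x_{\min}:=\sqrt{\chi_{\min}}$. The targets of a duel between $k<\ell$ are $x_ka_k$ and $x_ka_\ell$. In phase $p$, let

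$$\epsilon_p=\theta/x_{\min},\qquad \eta_p=8\epsilon_p/\sqrt\kappa,\qquad \sigma_p=240000\,\epsilon_p,\qquad \sigma_p'=2000K^6\epsilon_p.$$

All statements about the run of the algorithm concern its first $n$ steps.

**Lemma 4.** For any list $\mathcal R$,

$$r(\mathcal R^*)-r(\mathcal R)\le\sum_{m=1}^{K-1}\big(\chi(\mathcal R^*,m)-\chi(\mathcal R^*,m+1)\big)D_m(\mathcal R),$$

with equality in the PBM. If $\mathcal R$ is $\sigma$-sorted, then each item $i$ is within $2\sigma/\Delta$ of position $i$, and

$$j_m(\mathcal R,\mathcal R^*)\le\min\{K,2\sigma/\Delta\},\qquad D_m(\mathcal R)\le2\sigma\,j_m(\mathcal R,\mathcal R^*).$$

*Proof.* By A5, the regret is at most $\sum_k\chi(\mathcal R^*,k)(\alpha(k)-\alpha(\mathcal R(k)))$, with equality in the PBM. Summation by parts and $D_K=0$ give the first claim.

By (5), an incorrectly-ordered pair $(i,j)$ has $|i-j|\le2\sigma/\Delta$. The displacement of an item is the number of worse items above it minus the number of better items below it, so its absolute value is at most $2\sigma/\Delta$. Thus $\mathcal R[m]\setminus[m]\subseteq(m,m+2\sigma/\Delta]$. Finally, match $\mathcal R[m]\setminus[m]$ with $[m]\setminus\mathcal R[m]$. Each matched pair is incorrectly ordered and contributes at most $2\sigma$ to $D_m$. ∎

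**Lemma 5.** Let $c\ge1$. Call a rearrangement of a window in phase $p$ *accurate* if it leaves the window $c\epsilon_p$-sorted. Suppose that all rounds before a given round of phase $p$ are accurate. Then the base list at the start of this round is $216c\epsilon_p$-sorted, and so is the result of any accurate rearrangement of its window.

*Proof.* First, sorting each window of the schedule exactly would sort the list. Indeed, one sweep carries the $b$ best items to the top block in order, each further sweep completes one more block, and the last sweep completes the last two.

Identify a list with its vector of values, and use the maximum norm. Sorting a window exactly is a 1-Lipschitz map that fixes $\mathcal R^*$.

An $s$-sorted vector $u$ is within $s$ of its decreasing rearrangement $u^\downarrow$. This is because $u_k\ge\max_{\ell\ge k}u_\ell-s\ge u_k^\downarrow-s$, and symmetrically $u_k\le u^\downarrow_k+s$.

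It follows that an accurate rearrangement increases the distance to $\mathcal R^*$ by at most $c\epsilon_p$. Comparing with the exact schedule, it also follows that a phase of accurate rounds ends within $36c\epsilon_p$ of $\mathcal R^*$. So phase $p$ starts within $72c\epsilon_p$ of $\mathcal R^*$, which holds for $p=1$ too since $\epsilon_1\ge1/2$. The lists in the statement are then within $108c\epsilon_p$ of $\mathcal R^*$, and hence $216c\epsilon_p$-sorted. ∎

**Lemma 6.** Suppose that a survey in phase $p$ starts from a $\sigma_p$-sorted list. On $\mathcal E'$, for all $k<\ell$ in the window:

- (a) if the pair at $k$ and $\ell$ is clear, then $x_k(a_\ell-a_k)\ge\theta$;
- (b) if $a_\ell-a_k\ge4\epsilon_p$, then the pair is clear.

Moreover, (c) the window of $\mathcal G$ is $\eta_p$-sorted.

*Proof.* Let $h=\tau/x_{\min}=\epsilon_p/\sqrt\kappa$. We show that

$$\psi(k,\ell)>0\ \Longrightarrow\ \psi(k,\ell)\le x_k(a_\ell-a_k), \tag{6}$$

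$$g:=a_\ell-a_k\ge4h\ \Longrightarrow\ \psi(k,\ell)\ge x_{\min}\,g/4. \tag{7}$$

These imply (a) and (b). They also imply that $a_u>a_v-4h$ whenever $u$ outranks $v$. So if $a_u>a_v+8h$, then $u$ outranks $v$ and every position that $v$ outranks, which gives (c).

*Step 1: proof of (6).* On $\mathcal E'$ we have $\phi(u,v)\le a_v/a_u$, and hence $\Phi(k,\ell)\le a_\ell/a_k$. For active $k$, we also have $0<\hat z_k-w_0\le x_ka_k$. This proves (6) when both positions are active. Otherwise $\psi(k,\ell)\le x_\ell a_\ell-x_ka_k\le x_k(a_\ell-a_k)$.

*Step 2: single duels.* The choice of $\Lambda$ gives $\sqrt{\lambda/\Lambda}\le\zeta\kappa^{-5/2}$, and so $w_0\le\zeta\tau$. For a survey duel between $u<v$ with radius $w=\sqrt{\lambda/s}$, we claim that

$$w/x_u\le\zeta\max\{|a_u-a_v|,h\},\qquad a_{\rm winner}\ge a_{\rm loser}-2\zeta h,\qquad \hat y_{\rm winner}\ge w/(2\zeta). \tag{8}$$

If the duel is decisive, the better item wins, and both $x_u|a_u-a_v|$ and $\hat y_{\rm winner}$ exceed $\sqrt{\Lambda/s}\ge w/\zeta$. Otherwise $w=w_0\le\zeta\tau\le\zeta hx_u$, which gives the first two inequalities. In that case $\hat y_{\rm winner}\ge\hat y_u\ge\hat z_u-2w_0\ge\tau/2$, since $u$ is active. This proves (8).

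*Step 3: a walk from $k$ to $\ell$.* A step along a duel *ascends* if it goes from the loser to the winner, and *descends* otherwise. Call a walk from $k$ *good* if all its ascending steps come first, and the position reached by them, its *peak*, is $k$ or lies below $k$ in the list.

We claim that for every internal node $N$ of height $H$ and every leaf $k$ of $N^-$, there is a good walk of at most $H$ steps from $k$ to $\mathrm{ch}(N^+)$. We use induction on $H$ and follow the search of node $N$. If it reaches the leaf $k$, its last duel is such a walk. Otherwise it leaves the path to $k$ at some node $J$, in one of two ways.

- The leaf $k$ is in $J^+$, and the challenger beat $\mathrm{ch}(J^+)$. Ascend from $k$ through the champions of its ancestors to $\mathrm{ch}(J^+)$, and then to the challenger, which lies below $k$.
- The leaf $k$ is in $J^-$, and $\mathrm{ch}(J^+)$ beat the challenger. By induction, there is a good walk from $k$ to $\mathrm{ch}(J^+)$. Append the descending step to the challenger.

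This proves the claim. For active $k<\ell$, apply it to their lowest common ancestor $N$, and then descend from $\mathrm{ch}(N^+)$ to $\ell$ through champions. The result is a good walk from $k$ to $\ell$ with at most $2\kappa$ steps.

*Step 4: proof of (7).* Let $g\ge4h$. Then $x_\ell a_\ell\ge x_{\min}g\ge4\tau$, so $\ell$ is active. If $k$ is not active, then $\psi(k,\ell)\ge x_{\min}g-\tau-3w_0\ge x_{\min}g/2$.

Now let $k$ be active, and take the walk of Step 3. Its peak has value at most $a_k+\sigma_p$, since the list is $\sigma_p$-sorted. By (8), an ascending step lowers the value by at most $2\zeta h$, and a descending step raises it by at most $2\zeta h$. Since $4\kappa\zeta h\le h/2$, all values on the walk lie in $[a_k-h/2,\ a_k+\sigma_p+h/2]$. Moreover, every descending step ends at a value of at least $a_\ell-h/2\ge h$.

By (8), every duel of the walk has $w/x\le\gamma:=\zeta(\sigma_p+h)$, where $x$ belongs to its upper position. Since $\sigma_p=240000\sqrt\kappa\,h$, the choice of $\zeta$ gives $64\kappa\gamma\le h$.

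Let $\tilde a_u=\max\{a_u,h\}$. Then $\tilde a_u\ge\tilde a_k/2$ on the walk. We claim that each step from $u$ to $v$ satisfies

$$\phi(u,v)\ge\frac{\tilde a_v}{\tilde a_u}\Big(1-\frac{8\gamma}{\tilde a_k}\Big). \tag{9}$$

If $a_v\ge h$, this follows from $\phi(u,v)\ge(\tilde a_v-2\gamma)/(\tilde a_u+2\gamma)$. If $a_v<h$, the step ascends, so (8) gives $\phi(u,v)\ge(\hat y_v-w)/(\hat y_v+w)\ge1-4\zeta$. In this case $\tilde a_v=h\le\tilde a_u$ and $\tilde a_k\le2h$. Hence $8\gamma/\tilde a_k\ge4\zeta$, and (9) holds again.

Multiplying (9) along the walk gives $\Phi(k,\ell)\ge(a_\ell/\tilde a_k)(1-h/(4\tilde a_k))$. Therefore

$$\tilde a_k\big(\Phi(k,\ell)-1\big)\ge(a_\ell-\tilde a_k)\Big(1-\frac h{4\tilde a_k}\Big)-\frac h4\ge\frac34(g-h)-\frac h4\ge\frac g2.$$

Finally, $\hat z_k\ge\tau\ge3w_0$ implies $\hat z_k-w_0\ge\frac12\max\{\tau,x_ka_k\}\ge\frac12x_{\min}\tilde a_k$. This proves (7). ∎

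**Lemma 7.** If conclusions (b) and (c) of Lemma 6 hold, then the window of the proposal $\mathcal R'$ is $1100\epsilon_p$-sorted.

*Proof.* Write $\epsilon=\epsilon_p$ and consider only the items of the window. Let $\bar a(i)$ be the largest value among $i$ and the items below it in $\mathcal G$. By (c), $a(i)\le\bar a(i)\le a(i)+8\epsilon$. Give item $i$ the *level* $\lfloor\bar a(i)/(12\epsilon)\rfloor$. Levels are nonincreasing along $\mathcal G$, so we may split at any level threshold.

Suppose that $i$ is below $j$ in $\mathcal R'$ and its level is higher by at least two. Then $a(i)-a(j)>4\epsilon$. The pair disagrees with $\mathcal G$, so it is still in its order from $\mathcal R$. By (b), it is clear.

Assume for a contradiction that some item of $\mathcal R'$ lies below an item whose level is lower by at least 91. Shift the levels so that the upper item has level 0. Take a shortest interval whose top item has level at most 0 and whose bottom item has level at least 91. Its $N$ interior items have levels in $\{1,\dots,90\}$. We have $N\ge1$, since otherwise exchanging the two items would be admissible.

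For $1\le t\le N$, moving the top item below the next $t$ items is a split. It is not admissible, so more than $t/10$ of the first $t$ interior items have level 1. Likewise, more than $t/10$ of the last $t$ interior items have level 90. This forces $N\ge2$. Taking $t=\lfloor N/2\rfloor\ge N/3$, we find more than $N^2/900$ pairs with an item of level 1 above an item of level 90.

One of the 45 groups of levels $\{1,2\},\dots,\{89,90\}$ contains at most $N/45$ interior items. Split the interior between the two levels of this group. This split reverses all the pairs just found, and they are clear. Any reversed pair that is not clear has one item on each level of the group, so there are at most $(N/90)^2=\frac19\cdot N^2/900$ such pairs. The split is admissible, which is a contradiction.

Hence every incorrectly-ordered pair has separation at most $91\cdot12\epsilon+8\epsilon=1100\epsilon$. ∎

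**Lemma 8.** Let a spending step change $\mathcal R$ into $\mathcal R''$. Then it reverses at most $\sum_mB(m)/499$ pairs, and $j_m(\mathcal R,\mathcal R'')\le B(m)$ for every $m$.

*Proof.* For any two lists, $j_m$ changes by at most one when $m$ does. Maxima and scaling by $3/4$ preserve this property, so $|B(m)-B(m')|\le|m-m'|$.

Consider a reversed pair, with $i$ below $j$ in $\mathcal R$. There is a funded cut $m'$ with $\mathcal G^{-1}(i)\le m'<\mathcal G^{-1}(j)$. The positions of an item in $\mathcal R$ and $\mathcal G$ differ by at most $d$, so $i$ and $j$ are fewer than $2d$ positions apart in both lists. For $u=\mathcal G^{-1}(i)$, we get $B(u)\ge998d$. Item $i$ therefore overtakes at most $2d\le B(u)/499$ items. Summing over the items that overtake some item proves the first claim.

Suppose that $j$ leaves the top $m$ positions. Then some $i$ enters them, and this pair is reversed. From $\mathcal R^{-1}(j)\le m<\mathcal R^{-1}(i)$ we get $|m-m'|<d$, and so $B(m)\ge999d$. We also get $\mathcal R^{-1}(j)>m-2d$. So at most $2d\le B(m)$ items leave. ∎

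**Lemma 9.** The following hold on $\mathcal E$.

- (a) A decisive duel is won by the better item.
- (b) A duel with separation $g$ is decisive at or before any checkpoint $s>36\Lambda/(\chi_{\min}g^2)$. If its cap is $S$, its number of trials $s$ satisfies $gs\le\sqrt{72S\Lambda/\chi_{\min}}$.
- (c) An accepted proposal that reverses $P$ pairs lowers $|\mathcal V(\mathcal R)|$ by at least $P/3$.
- (d) A proposal is accepted if at least $9/10$ of its reversed pairs satisfy $x_k(a_\ell-a_k)\ge\theta$.

*Proof.* At a checkpoint, $\hat y_\ell-\hat y_k$ is within $2\sqrt{\Lambda/s}$ of $x_k(a_\ell-a_k)$. This gives (a) and the first part of (b). The number of trials is then at most $\min\{S,72\Lambda/(\chi_{\min}g^2)\}$. Bounding the minimum by the geometric mean gives the second part.

Consider one duel of an audit that fits within the horizon, conditioned on the history before the duel and not on $\mathcal E$. By inequality (10) in Lemma 13, except with probability $4ne^{-\Lambda}+4e^{-100/16}\le0.02$, its estimates are within $\sqrt{\Lambda/s}$ of their targets at all checkpoints and within $\theta/4$ at the cap.

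When these bounds hold, the duel votes no if $a_\ell<a_k$, and yes if $x_k(a_\ell-a_k)\ge\theta$. At the cap this is immediate. Before the cap, the duel can end only if the better item leads by more than $4\sqrt{\Lambda/s}\ge\theta/2$.

So if fewer than $2/3$ of the reversed pairs are incorrectly ordered in $\mathcal R$, the mean vote is below $0.69$, and the proposal is rejected on $\mathcal E$. This proves (c). Under the hypothesis of (d), the mean vote is at least $0.9\cdot0.98=0.882$, and the proposal is accepted on $\mathcal E$. ∎

**Lemma 10.** Consider any phase $p$ that begins.

- (a) On $\mathcal E$, the base list is $\sigma'_p$-sorted at the start and end of each round.
- (b) On $\mathcal E\cap\mathcal E'$, the window of each guess is $\eta_p$-sorted. The guess is $\sigma_p$-sorted, and so is the base list at the start of each round, after the audit, and at the end. No change of the base list creates an incorrectly-ordered pair with separation above $\eta_p$.
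- (c) On $\mathcal E$, only $\mathcal R^*$ can pass the check, and $\sigma'_p\ge\Delta/4$. On $\mathcal E\cap\mathcal E'$, also $\sigma_p\ge\Delta/4$.

*Proof.* (a) If $S'\ge1$, then $S'\ge\Lambda/(2K^{10}\theta^2)$. By Lemma 9, after the repair every incorrectly-ordered adjacent pair of the window has separation at most $6\sqrt{\Lambda/(\chi_{\min}S')}\le9K^5\epsilon_p$. If $S'=0$, the same bound holds because $K^5\epsilon_p\ge1$. The window is thus $9K^6\epsilon_p$-sorted, and Lemma 5 applies with $c=9K^6$.

(b) We show by induction that every round leaves its window $1100\epsilon_p$-sorted. By Lemma 5 with $c=1100$, the round starts from a $\sigma_p$-sorted list. So Lemmas 6 and 7 apply, and the proposal is accepted by Lemma 9(d). The proposal and the spending step only reverse pairs into their order in $\mathcal G$, and the repair only corrects pairs. So every new incorrectly-ordered pair has separation at most $\eta_p\le8\epsilon_p$, and the window remains $1100\epsilon_p$-sorted after the audit. This completes the induction. The claims about the other lists follow from Lemma 5.

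(c) The first claim is Lemma 9(a). If $\sigma_p'<\Delta/2$, then by (a) and (5) the base list at the check is $\mathcal R^*$. All its separations are at least $\Delta/2>6\epsilon_p$, so it passes by Lemma 9(b). Hence phase $p+1$ begins only if $\sigma'_{p+1}\ge\Delta/4$. For $p=1$ the inequality is trivial. The argument for $\sigma_p$ is the same. ∎

**Lemma 11.** Suppose that a round or the check of phase $p$ starts from a $\sigma$-sorted list $\mathcal R$. On $\mathcal E$, for every cut $m$, the sum of $D_m(\mathcal R_t)$ over its steps is

$$\lesssim\frac\Lambda{\chi_{\min}\epsilon_p^2}\Big(D_m(\mathcal R)+\sigma+\sqrt\Lambda\,\epsilon_p\Big).$$

On $\mathcal E\cap\mathcal E'$, the factor $\sqrt\Lambda$ can be dropped.

*Proof.* Let $T=\Lambda/\theta^2=\Lambda/(\chi_{\min}\epsilon_p^2)$. The survey, the audit and the check each last $\lesssim T$ steps, and their base list is $\mathcal R$.

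In a batch, at most one duel has $k\le m<\ell$, and only this duel affects $D_m$. If its separation is $g$, its move adds $\alpha(\mathcal R(m))-\alpha(\mathcal R(\ell))\le2(\sigma+g)$ to $D_m$. So the total is $\lesssim T(D_m(\mathcal R)+\sigma)$, plus the sum of $2gs$ over these duels, where $s$ is the number of trials. We bound this sum with Lemma 9(b).

- In the survey, it is $\lesssim\kappa^2\sqrt{S\Lambda/\chi_{\min}}\lesssim T\epsilon_p$, since $S\le2T/\kappa^4$.
- In the check, it is $\lesssim\sqrt{T\Lambda/\chi_{\min}}=T\epsilon_p$.
- In the audit, it is $\lesssim\Lambda\sqrt{\Lambda/(\theta^2\chi_{\min})}=T\sqrt\Lambda\,\epsilon_p$.

Each audited pair is incorrectly ordered in either $\mathcal R$ or $\mathcal G$. On $\mathcal E\cap\mathcal E'$ it therefore has $g\le\sigma+\eta_p$, and the sum for the audit is $\lesssim T(\sigma+\epsilon_p)$.

It remains to treat the repair. Every exchange corrects a pair, so there are at most $K^2$ passes and at most $2K^3S'\le2T$ steps. Fix a pass, and let $g$ be the largest separation of an incorrectly-ordered adjacent pair in the window, or $0$ if there is none. The window is $Kg$-sorted, so each of its values is within $Kg$ of the corresponding value in the sorted window, as in Lemma 5. Sorting minimizes $D_m$ over all arrangements of the window. So the base list of the pass has deficit at most $D_m(\mathcal R)+2K^2g$.

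If $g>0$, the pass ends no later than when the duel of this pair becomes decisive. It therefore has at most $2K\min\{S',72\Lambda/(\chi_{\min}g^2)\}$ steps, and the term $2K^2g$ contributes $\lesssim K^3\sqrt{S'\Lambda/\chi_{\min}}$. The moves of the duel across cut $m$ add $\lesssim\sqrt{S'\Lambda/\chi_{\min}}$ by Lemma 9(b). Over all passes, these terms sum to $\lesssim K^5\sqrt{S'\Lambda/\chi_{\min}}\le T\epsilon_p$. ∎

**Lemma 12.** Fix a cut $m$ and define $\bar D_p$ as in Section 4.4. On $\mathcal E\cap\mathcal E'$,

$$\sum_p\frac{\bar D_p}{\epsilon_p^2}\lesssim\frac1\Delta.$$

*Proof.* Let $d_p=2\sigma_p/\Delta$, and let $B_p$ be the value of $B(m)$ at the start of phase $p$. Then $B_1=0$ and $B_{p+1}\ge\frac34B_p$. Among the phases that begin, let $p^*$ be the last with $B_p<2000d_p$. We show that few items are misplaced before phase $p^*$, and that the cut follows the guesses after it.

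*Phases $p\le p^*+1$.* For $p\le p^*$, we have $B_p\le2000(4/3)^{p^*-p}d_{p^*}$. Throughout a phase $p<p^*$, we have $B(m)\le\frac43B_{p+1}$.

Each audit, spending step and repair changes $j_m(\mathcal R,\mathcal R^*)$ by at most the value of $B(m)$ just after it. This follows from the update of the credits, Lemma 8, and the triangle inequality for $j_m$. So the total change in phase $p<p^*$ is at most $36\cdot3\cdot\frac43B_{p+1}=144B_{p+1}$.

In phase $p^*$, Lemmas 4 and 10 give $j_m(\mathcal R,\mathcal R^*)\le d_{p^*}$. Going back in time, at the start and end of each round of phase $p\le p^*$,

$$j_m(\mathcal R,\mathcal R^*)\le d_{p^*}+144\sum_{p<p'\le p^*}B_{p'}\lesssim\Big(\frac43\Big)^{p^*-p}d_{p^*}=\Big(\frac23\Big)^{p^*-p}d_p.$$

By Lemma 4, $\bar D_p/\epsilon_p^2\lesssim(2/3)^{p^*-p}/\Delta$. For $p=p^*+1$, we use $\bar D_p\le2\sigma_pd_p\lesssim\epsilon_p^2/\Delta$. These phases contribute $\lesssim1/\Delta$ in total.

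*Phases after $p^*+1$.* Let $p>p^*$ be a completed phase. At each of its spending steps, $\mathcal R$ and $\mathcal G$ are $\sigma_p$-sorted, so $d\le2d_p$ by Lemma 4. Hence cut $m$ is funded in every round.

In a $\sigma_p$-sorted list, the misplaced items have positions in $[m+1-d_p,\,m+d_p]$. Since $2000d_p\le B_p\le K$, there are at most $b$ such positions, so they lie in one window. Take a round with this window. The misplaced items of $\mathcal G$ lie in the window, which is $\eta_p$-sorted. So the items of $\mathcal G[m]$ have values at least $a(m)-\eta_p$, and all other items have values at most $a(m)+\eta_p$. After the spending step, $\mathcal R[m]=\mathcal G[m]$.

At this moment, an item with value above $a(m)+2\eta_p$ lies above the $K-m$ items outside $\mathcal G[m]$, and is separated from each of them by more than $\eta_p$. By Lemma 10(b), it stays above them in all later base lists, so it stays in the top $m$ positions. Symmetrically, an item with value below $a(m)-2\eta_p$ stays out of them.

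From then on, all misplaced items have values within $2\eta_p$ of $a(m)$. By (5),

$$\bar D_{p+1}\le8\eta_p\min\Big\{K,\frac{4\eta_p}\Delta\Big\},\qquad\text{so}\qquad\frac{\bar D_{p+1}}{\epsilon_{p+1}^2}\lesssim\min\Big\{\frac K{\epsilon_{p+1}},\frac1{\kappa\Delta}\Big\}.$$

Over the phases with $\epsilon_{p+1}\ge K\Delta$, the first bound sums to $\lesssim1/\Delta$. By Lemma 10(c), there are $\lesssim\kappa$ other phases, and over them the second bound sums to $\lesssim1/\Delta$. ∎

**Lemma 13.** We have $\mathbb P(\overline{\mathcal E})\le\delta$ and $\mathbb P(\overline{\mathcal E'})\lesssim(K\Lambda_0)^{-14}$.

*Proof.* Let $\hat\mu$ be the mean of $s$ independent Bernoulli variables with mean $\mu$. The Chernoff bound and $\mathrm{kl}(\mu',\mu)\ge(\sqrt{\mu'}-\sqrt\mu)^2$ give the inequality of Okamoto [10],

$$\mathbb P\big(|\sqrt{\hat\mu}-\sqrt\mu|>\sqrt{u/s}\big)\le2e^{-u}\quad\text{for all }u>0. \tag{10}$$

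Number the duels in the order of their first trials. Given the history before a duel, each of its two click sequences has a constant conditional mean. After we extend a sequence with independent samples beyond the end of the duel, it is i.i.d., and (10) applies at each fixed $s$. The same holds for the clicks behind $\hat z_k$.

In $n$ steps, there are at most $Kn$ duels, each with two estimates at no more than $n$ sample sizes. There are also at most $n$ audits. Given the history before an audit, its votes are i.i.d. By Hoeffding's inequality, their average deviates from its mean by more than $0.08$ with probability at most $2e^{-1.28\Lambda}$. Therefore

$$\mathbb P(\overline{\mathcal E})\le(4Kn^2+2n)e^{-\Lambda}\le\delta.$$

The check of phase $p$ lasts at least $4^p$ steps, so at most $36(1+\log_4n)$ surveys begin. Each has at most $K$ estimates $\hat z_k$ and at most $K(\kappa+1)$ duels, and each duel reaches at most $2+\log_2n$ checkpoints. This makes $\lesssim K^2\Lambda_0^2$ estimates in total. By (10), each of them fails with probability at most $2e^{-\lambda}=2(K\Lambda_0)^{-16}$, and the union bound gives the second claim. ∎
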